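\documentclass[oneside,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{center}
{\LARGE\bf Investment and Consumption without Commitment:\\[2mm]
Verification by the Budget Constraint}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{6mm}

\noindent{\bf Abstract.}
In this paper we give a short proof of the main theorem of Ekeland and Pirvu \cite{EP}: in the finite-horizon Merton problem with exponential or pseudo-exponential discounting, a smooth solution $(v,w)$ of two coupled parabolic equations yields an equilibrium policy. A deviation is compared with the candidate policy through one tangent-line inequality and the budget constraint. We make explicit two provisos that are not listed among the original hypotheses: the candidate is admissible, and an effective discount rate, affine in $w_x/v_x$, is bounded. An example shows that the first cannot be omitted. The second follows from the Feynman--Kac formula, which \cite{EP} takes for granted. It is also necessary for the conclusion when the inverse marginal utility is continuously differentiable.

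\section{Introduction}

An investor whose discount rate is not constant will later wish to revise the plan she makes today. Since Strotz \cite{St}, the usual response has been to look for a rule that none of her successive selves wants to abandon. Ekeland and Lazrak \cite{EL} made this precise in continuous time: leaving the rule for a period of length $\epsilon$ should gain at most $o(\epsilon)$. Ekeland and Pirvu \cite{EP} brought the idea to Merton's problem \cite{Me}. Their main result, Theorem 3.3 in the arXiv version, obtains such a rule from a system of two parabolic equations. Our subject is the proof of that theorem.

\medskip
{\bf Existing Research}

The proof in \cite{EP} expands the perturbed wealth to second order using the estimates of Peng \cite{Pe}. It removes the two variation processes by means of a flow of backward stochastic differential equations, and then solves these equations for each type of discount function in turn.

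The simpler proofs found since then work with the value function: see Ekeland and Pirvu \cite{EP2}, Ekeland, Mbodji and Pirvu \cite[Theorem 4.1]{EMP}, and Bj\"ork, Khapko and Murgoci \cite[Theorem 5.1]{BKM}. They split the gain from a deviation into several terms, expand the value function along the deviating wealth, and identify the first-order behavior of each term. This calls for control of the value function and its derivatives along every deviation. In \cite{EP2} the required limit is built into the class of deviations. The version in the survey of He and Zhou \cite[Theorem 1]{HZ} assumes polynomial growth of auxiliary functions and their derivatives, and allows locally Lipschitz feedback deviations.

The work closest to ours is that of Mbodji and Pirvu \cite{MP} and Mbodji \cite{Mb}. The function $R$ below is their utility weighted discount rate. The Euler equation \eqref{euler}, and the observation that this rate is an average of discount rates, can be found in \cite{Mb}. There they serve to construct a solution, while the equilibrium property is quoted from \cite{BKM}.

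\medskip
{\bf Our Contributions}

We show that the Euler equation gives the equilibrium property directly, for an admissible candidate with bounded $R$. The self who controls $[t,t+\epsilon]$ faces a static problem with one budget constraint, as in the martingale method of Karatzas, Lehoczky and Shreve \cite{KLS} and Cox and Huang \cite{CH}. The candidate satisfies the first-order conditions of that problem up to a factor $1+O(\epsilon)$. Hence a deviation gains at most $O(\epsilon)$ times the market value of what it gives up, and this value tends to zero by Fatou's lemma.

All we use about a deviation is that it respects the budget and that its wealth is positive and continuous. There are no variation processes, no backward equations and no expansion along the deviation, and the three discount functions are treated at once. The integrability needed along the candidate itself is proved, with no growth assumption on $v$.

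Admissibility and boundedness of $R$ are not printed among the hypotheses in \cite{EP}. Without the first, the statement is false (Remark \ref{rem:adm}). The second holds whenever the Feynman--Kac formula applies, as \cite{EP} tacitly assumes. When the inverse marginal utility is $C^1$, as the original proof requires, it holds whenever the conclusion does (Proposition \ref{prop}). This is the sense in which we recover the whole theorem. We do not decide whether admissibility alone forces $R$ to be bounded.

\medskip
{\bf Organization of the paper}

Section 2 sets up the model, Section 3 states the results and Section 4 concludes. The proof of the theorem is Appendix A. Appendices B and C concern the two provisos and are not used in that proof.

\section{The model and problem formulation}

\subsection{Financial Market}
The horizon $T$ is finite, and information is generated by a Brownian motion $W$. There is a bank account with rate $r>0$ and a stock with excess return $\mu>0$ and volatility $\sigma>0$. Put $\theta=\mu/\sigma$. Given an initial time $t$, we write
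\[
B(s)=W(s)-W(t),\qquad H(s)=\exp\big(-(r+\tfrac12\theta^2)(s-t)-\theta B(s)\big).
\]

\subsection{Investment-consumption policies and wealth processes}
A policy is a progressively measurable pair $(\zeta,c)$ with $c\ge0$, giving the proportions of wealth held in the stock and consumed per unit time. It is \emph{admissible} if
\begin{equation}\label{mom}
\sup_{t\le s\le T}\E\big[|\zeta(s)|^m+c(s)^m\big]<\infty,\qquad m=1,2,\dots
\end{equation}
With $C=cX$ denoting consumption, wealth is the positive continuous solution of
\[
dX=(rX+\mu\zeta X-C)\,ds+\sigma\zeta X\,dW,\qquad X(t)=x>0.
\]
Since $d(HX)+HC\,ds=HX(\sigma\zeta-\theta)\,dW$, the process $HX+\int_t^{\cdot}HC\,ds$ is a nonnegative local martingale. This gives the \emph{budget constraint}: for every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{budget}
\E\Big[\int_t^\tau H(s)C(s)\,ds+H(\tau)X(\tau)\Big]\le x.
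\end{equation}

\subsection{Utility Function}
The utilities $U$ of consumption and $\hat U$ of final wealth are strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, and their derivatives decrease from $\infty$ to $0$. We set $U(0)=U(0+)$, $I=(U')^{-1}$ and
\[
\tilde U(y)=\sup_{z>0}\,[U(z)-zy]=U(I(y))-yI(y).
\]
Then $\tilde U'=-I$.

\subsection{Discount Function}
The discount function $h$ is one of the three in the table. The rates $\delta,\rho_1,\rho_2,\rho$ are positive, and $\lambda$ is any real number for which $h\ge0$ on $[0,\infty)$. The coefficients $\alpha_i,\beta_i$ are those of \cite{EP}, and $k$ is an auxiliary function.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
 &\text{exponential}&\text{type I}&\text{type II}\\ \hline
h(u)&e^{-\delta u}&\lambda e^{-\rho_1u}+(1-\lambda)e^{-\rho_2u}&(1+\lambda u)e^{-\rho u}\\
k(u)&0&\lambda(1-\lambda)(e^{-\rho_1u}-e^{-\rho_2u})&-\lambda ue^{-\rho u}\\
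\alpha_1&\delta&\lambda\rho_1+(1-\lambda)\rho_2&\rho-\lambda\\
\beta_1&0&\lambda(1-\lambda)(\rho_1-\rho_2)&\lambda\\
\alpha_2&0&\rho_1-\rho_2&-\lambda\\
\beta_2&0&\lambda\rho_2+(1-\lambda)\rho_1&\rho+\lambda
\end{array}
\]
In each column, for $u\ge0$,
\begin{equation}\label{hk}
h'=-\alpha_1h-\alpha_2k,\qquad k'=-\beta_1h-\beta_2k,\qquad h(0)=1,\qquad |k(u)|\le|\beta_1|u.
\end{equation}

\subsection{Objective}
The self at time $t$ with wealth $x$ evaluates a policy by
\[
J(t,x,\zeta,c)=\E\Big[\int_t^Th(s-t)U(C(s))\,ds+h(T-t)\hat U(X(T))\Big].
\]
As usual, $J=-\infty$ if the negative parts have infinite expected integral. Thus $J$ is finite exactly when it converges absolutely.

\section{Finite Horizon}

\subsection{Equilibrium Policies}
A feedback map $F=(F_1,F_2)$ prescribes the amounts invested and consumed. We call it \emph{admissible} if, for every $0<t<T$ and $x>0$, the equation
\begin{equation}\label{sde}
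d\bar X=\big[r\bar X+\mu F_1(s,\bar X)-F_2(s,\bar X)\big]ds+\sigma F_1(s,\bar X)\,dW,\qquad \bar X(t)=x,
\end{equation}
has a positive solution on $[t,T]$ whose proportions $F_i(s,\bar X)/\bar X$ satisfy \eqref{mom}. We write $\bar C(s)=F_2(s,\bar X(s))$, and $J(t,x,F)$ for the resulting payoff.

\begin{definition}\label{def}
Given a policy $(\zeta,c)$, let $(\zeta_\epsilon,c_\epsilon)$ follow $(\zeta,c)$ on $[t,t+\epsilon]$ and the feedback $F$ afterwards. An admissible $F$ with finite payoffs is an \emph{equilibrium policy} if
\begin{equation}\label{eq}
\liminf_{\epsilon\downarrow0}\frac{J(t,x,F)-J(t,x,\zeta_\epsilon,c_\epsilon)}{\epsilon}\ge0
\end{equation}
for all $0<t<T$, all $x>0$, and all $(\zeta,c)$ for which the policies $(\zeta_\epsilon,c_\epsilon)$ are admissible.
\end{definition}

This is Definition 3.1 of \cite{EP}, which also takes $t>0$. Later selves apply $F$ to the wealth they actually inherit, as in Section 2.5 and Appendix A of that paper. Like \cite{EP2,EMP}, we write a lower limit, because the limit need not exist for a merely measurable deviation.

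\subsection{Special Discount Functions}
Let $v,w$ be three times continuously differentiable on $[0,T]\times(0,\infty)$, and suppose that
\begin{gather}
v_t+rxv_x-\frac{\theta^2}{2}\frac{v_x^2}{v_{xx}}+\tilde U(v_x)=\alpha_1v+\beta_1w,\label{pde1}\\
w_t+\big(rx-I(v_x)\big)w_x-\theta^2\frac{v_xw_x}{v_{xx}}+\frac{\theta^2}{2}\frac{v_x^2w_{xx}}{v_{xx}^2}=\alpha_2v+\beta_2w,\label{pde2}\\
v(T,x)=\hat U(x),\qquad w(T,x)=0.\label{bc}
\end{gather}
The equations make sense only if $v_x>0$ and $v_{xx}\ne0$. Since $\hat U$ is concave, continuity then gives $v_{xx}<0$ everywhere. Define
\begin{equation}\label{F}
F_1=-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad F_2=I(v_x),\qquad R=\alpha_1+\beta_1\frac{w_x}{v_x}.
\end{equation}
Here $F_1$ is $C^1$ and $F_2$ increases with $x$. By localization and Gronwall's lemma for the squared difference, two solutions of \eqref{sde} that meet stay together. So $\bar X$ is unique, and nondecreasing in $x$.

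\begin{theorem}\label{main}
Let $v,w$ be $C^3$ solutions of \eqref{pde1}--\eqref{bc}. Suppose that the map $F$ of \eqref{F} is admissible and that $R$ is bounded. Then $F$ is an equilibrium policy. Moreover, for $0<t<T$, $x>0$ and $u\ge0$,
\begin{equation}\label{FK}
h(u)v(t,x)+k(u)w(t,x)=\E\Big[\int_t^Th(u+s-t)U(\bar C(s))\,ds+h(u+T-t)\hat U(\bar X(T))\Big],
\end{equation}
with absolute convergence. In particular $J(t,x,F)=v(t,x)$.
\end{theorem}

The proof is in Appendix A.

\begin{remark}
For exponential discounting $R=\delta$, so the second proviso is empty. For the CRRA solutions of \cite{EP}, which have the form $v=v_0(t)U(x)$ and $w=w_0(t)U(x)$, the quantities $R$, $F_1/x$ and $F_2/x$ are continuous functions of $t$ alone. Both provisos then hold.
\end{remark}

Formula \eqref{FK} is the Feynman--Kac representation of the system. In \cite{EP} (Propositions 3.5 and 3.7, Appendix C) the Feynman--Kac formula is applied to $v$ and $w$ without any growth hypothesis. The next result shows that this convention already makes $R$ bounded. It also shows that, for $I\in C^1$, no other convention could cover more solutions than Theorem \ref{main} does. The proof in \cite{EP} needs this regularity of $I$, since it differentiates $F_2$.

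\begin{proposition}\label{prop}
Let $v,w$ be $C^3$ solutions of \eqref{pde1}--\eqref{bc}, with $F$ admissible. Suppose that either
\begin{enumerate}
\item[(i)] formula \eqref{FK} holds, with absolute convergence; or
\item[(ii)] $I$ is $C^1$ and $F$ is an equilibrium policy.
\end{enumerate}
Then $|R|\le\max_{[0,T]}|h'|/h<\infty$.
\end{proposition}

The proof is in Appendix B.

\begin{remark}\label{rem:adm}
Admissibility is part of the definition of an equilibrium, but it does not follow from the equations. Appendix C gives a smooth solution, with exponential discounting, for which \eqref{mom} fails. Admissibility must therefore be read as a hypothesis in \cite{EP} as well.
\end{remark}

\section{Concluding Remarks}

When $R$ is bounded, the marginal value of wealth along the candidate stays within a factor $1+O(\epsilon)$ of a multiple of the state-price density for a time $\epsilon$. Together with the budget constraint, this is what makes the candidate an equilibrium. The proof of \eqref{eq} uses the positivity of wealth but never the moment bounds \eqref{mom}. It does rely on the structure of the market, so it does not replace the verification theorems for general controlled diffusions.

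\section{Appendix}

\noindent{\bf A\quad Proof of Theorem \ref{main}}

\medskip
Fix $0<t<T$ and $x>0$, and put $y=v_x(t,x)$. The letter $K$ denotes nonrandom constants that do not depend on $\epsilon$ or $n$.

\medskip
\emph{Step 1. The candidate.}
Let $\cL=\partial_t+(rx+\mu F_1-F_2)\partial_x+\frac12\sigma^2F_1^2\partial_{xx}$. The system reads
\begin{equation}\label{lin}
\cL v+U(F_2)=\alpha_1v+\beta_1w,\qquad \cL w=\alpha_2v+\beta_2w.
\end{equation}
Differentiating \eqref{pde1} in $x$ gives
\[
v_{tx}+(rx-F_2)v_{xx}-\theta^2v_x+\frac{\theta^2}{2}\frac{v_x^2v_{xxx}}{v_{xx}^2}=(R-r)v_x.
\]
The left side is $\cL v_x$, and $\sigma F_1v_{xx}=-\theta v_x$. So $Y(s)=v_x(s,\bar X(s))=U'(\bar C(s))$ satisfies $dY=Y[(R-r)\,ds-\theta\,dW]$, that is,
\begin{equation}\label{euler}
Y(s)=yH(s)\exp\int_t^sR(s',\bar X(s'))\,ds'.
\end{equation}

For $u\ge0$ put $\phi(s,z)=h(u+s-t)v(s,z)+k(u+s-t)w(s,z)$. By \eqref{hk} and \eqref{lin}, $\cL\phi=-h(u+s-t)U(F_2)$. Thus both
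\begin{equation}\label{mart}
\phi(\cdot,\bar X)+\int_t^{\cdot}h(u+s-t)U(\bar C)\,ds\qquad\text{and}\qquad H\bar X+\int_t^{\cdot}H\bar C\,ds
\end{equation}
are local martingales. Step 3 checks that localization loses nothing: \eqref{FK} holds, and $(\bar C,\bar X)$ satisfies \eqref{budget} with equality at deterministic times. We use these two facts now.

\medskip
\emph{Step 2. The comparison.}
Let $(C,X)$ be the consumption and wealth of a deviation $(\zeta,c)$. Write $t'=t+\epsilon$ and $J_\epsilon=J(t,x,\zeta_\epsilon,c_\epsilon)$; we may assume $J_\epsilon>-\infty$. Condition at time $t'$ and apply \eqref{FK} there with $u=\epsilon$:
\[
J_\epsilon=\E\Big[\int_t^{t'}h(s-t)U(C(s))\,ds+V(X(t'))\Big],\qquad V=h(\epsilon)v(t',\cdot)+k(\epsilon)w(t',\cdot).
\]
The same formula with $(\bar C,\bar X)$ gives $J(t,x,F)$. Let $(g,\bar z,p)$ be either
\[
\big(h(s-t)U,\ \bar C(s),\ yH(s)\big)\quad\text{with }s\in[t,t'],\qquad\text{or}\qquad\big(V,\ \bar X(t'),\ yH(t')\big).
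\]
We have $h=1+O(\epsilon)$ on $[0,\epsilon]$ and $|k(\epsilon)w_x|\le\epsilon|R-\alpha_1|v_x$. So $g'$ is uniformly within a factor $1+O(\epsilon)$ of a decreasing function, namely $U'$ or $v_x(t',\cdot)$. By \eqref{euler}, the value of that function at $\bar z$ is $(1+O(\epsilon))p$. For small $\epsilon$, therefore, $g'\le(1+K\epsilon)p$ to the right of $\bar z$ and $g'\ge(1-K\epsilon)p$ to the left. Integrating,
\begin{equation}\label{tangent}
g(z)-g(\bar z)\le(1+K\epsilon)\,p\,(z-\bar z)+2K\epsilon\,p\,(\bar z-z)^+.
\end{equation}

Take $z=C(s)$ and integrate over $[t,t']$, add the inequality for $z=X(t')$, and take expectations. The linear terms contribute at most zero, because the deviation costs at most $x$ and the candidate costs exactly $x$. Using $(\bar C-C)^+\le\bar C$, and the budget equality once more, we obtain
\begin{align*}
\frac{J_\epsilon-J(t,x,F)}{\epsilon}
&\le2Ky\,\E\Big[\int_t^{t'}H\bar C\,ds+H(t')\big(\bar X(t')-X(t')\big)^+\Big]\\
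&=2Ky\,\Big(x-\E\big[H(t')\min\{X(t'),\bar X(t')\}\big]\Big).
\end{align*}
The variable in the last expectation is positive and tends to $x$ almost surely as $\epsilon\downarrow0$. Fatou's lemma gives \eqref{eq}.

\medskip
\emph{Step 3. Removing the localization.}
As in Widder's uniqueness theorem for the heat equation \cite{Wi}, positivity takes the place of a growth condition. For $s\in(0,T]$, formula \eqref{euler} with an earlier initial time shows that $v_x(s,\cdot)$ has range $(0,\infty)$. So the equation $v_x(s,\xi(s,b))=e^{-\theta b}$ defines a continuous function $\xi>0$, increasing in $b\in\mathbb R$. By \eqref{euler} there is a constant $\kappa$ such that, for every $a$, the solution started at $(t,\xi(t,a))$ satisfies
\begin{equation}\label{sandwich}
\xi(s,a-\kappa+B(s))\le\bar X(s)\le\xi(s,a+\kappa+B(s)),\qquad t\le s\le T.
\end{equation}
Choose $a$ with $\xi(t,a)=x$, and let $\tau_n$ be the first time that $|B|=n$. By \eqref{sandwich}, the processes \eqref{mart} stopped at $\tau_n$ are bounded martingales.

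The first passage time of $B$ at $n>0$ has density
\[
f_n(s)=n\,(2\pi(s-t)^3)^{-1/2}e^{-n^2/(2(s-t))}.
\]
Put $m=6\theta T$. For $n\ge2m$ and $s\in(t,T]$ we have $f_n/f_{n-m}\le2e^{-mn/(2T)}=2e^{-3\theta n}$. Apply \eqref{budget} to the solution started from the larger wealth $\xi(t,a+2\kappa+m)$, stopped when $B$ reaches $n-m$ or at $T$. The lower bound in \eqref{sandwich} gives
\[
\int_t^T\xi(s,a+\kappa+n)f_{n-m}(s)\,ds\le Ke^{\theta n}.
\]
The density of $\tau_n$ is at most $2f_n$. So for the solution started from $x$, the upper bound in \eqref{sandwich} gives
\begin{equation}\label{tail}
e^{\theta n}\,\E\big[(1+\bar X(\tau_n))\mathbf 1_{\{\tau_n\le T\}}\big]\le4e^{-2\theta n}(1+Ke^{\theta n})\longrightarrow0.
\end{equation}

Next, $|\phi_x|\le Kv_x$ and $v_x$ decreases in wealth, so integration from $1$ to $z$ yields $|\phi(s,z)|\le K(1+z+v_x(s,z))$. At time $\tau_n\le T$, both $|\phi(\cdot,\bar X)|$ and $H\bar X$ are therefore at most $Ke^{\theta n}(1+\bar X)$. By \eqref{tail}, these boundary terms vanish in the limit from the expectations of the stopped martingales. In the remaining terms we apply monotone convergence to the positive and negative parts separately. The negative parts are integrable, since concavity gives
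\[
U(\bar C(s))\ge U(1)-Y(s),\qquad \hat U(\bar X(T))\ge\hat U(1)-Y(T),
\]
and $\E Y(s)\le K$. With \eqref{bc}, this proves \eqref{FK} and the budget equality.
\hfill$\square$

\bigskip
\noindent{\bf B\quad Proof of Proposition \ref{prop}}

\medskip
A zero of $h\ge0$ would be a double zero of a nontrivial solution of a second-order linear equation. So $h>0$, and $\Lambda=\max_{[0,T]}|h'|/h$ is finite. In both cases $J(t,x,F)$ converges absolutely. Hence so does
\[
J^\ell(t,x)=\E\Big[\int_t^T\ell(s-t)U(\bar C(s))\,ds+\ell(T-t)\hat U(\bar X(T))\Big]
\]
for every continuous $\ell$. If $\ell\ge0$, then $J^\ell$ is nondecreasing in $x$, because $\bar X$ and $\bar C$ are. Taking $\ell=\Lambda h\pm h'$, we see that $|R|\le\Lambda$ will follow from
\begin{equation}\label{goal}
\partial_xJ^h=v_x,\qquad\partial_xJ^{h'}=-Rv_x.
\end{equation}

\emph{Case} (i). Formula \eqref{FK} and its derivative in $u$ at $u=0$ give $J^h=v$ and $J^{h'}=-\alpha_1v-\beta_1w$. This yields \eqref{goal}.

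\emph{Case} (ii). We first show that $J^h$ is smooth, and then test the equilibrium condition in the usual way (compare \cite{Lin}). The coefficients of $\cL$ are now $C^1$, and $F_1>0$. Let $f\ge0$ be locally Lipschitz on $[0,T]\times(0,\infty)$, let $\hat f\ge0$ be continuous, and suppose that
\[
G(t,x)=\E\Big[\int_t^Tf(s,\bar X(s))\,ds+\hat f(\bar X(T))\Big]
\]
is finite on $(0,T)\times(0,\infty)$. We claim that $G$ is $C^{1,2}$ there and that $\cL G=-f$.

On a bounded rectangle, a uniformly parabolic equation with H\"older coefficients and source has a classical solution for any continuous boundary data \cite[Chapter 3]{Fr}. Let $G_n$ solve $\cL G_n=-f$ on $(0,T)\times(1/n,n)$, with zero lateral data and with nonnegative, compactly supported terminal data increasing to $\hat f$. By It\^o's formula and monotone convergence, $G_n\uparrow G$. For $n'>n$ the difference $G_{n'}-G_n$ is a nonnegative solution of the homogeneous equation. Harnack's inequality and the interior Schauder estimates \cite[Chapters IV and VII]{Li} bound its $C^{1,2}$ norm on a compact set by a constant times its value at a fixed point with earlier time. So $G_n\to G$ locally in $C^{1,2}$, which proves the claim.

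Now $h(s-t_0)$ is a sum of at most two products of a smooth function of $s$ and a smooth function of $t_0$. Applying the claim to positive and negative parts, we find that
\[
\Phi(t_0;t,x)=\E\Big[\int_t^Th(s-t_0)U(\bar C(s))\,ds+h(T-t_0)\hat U(\bar X(T))\Big]
\]
and $J^h(t,x)=\Phi(t;t,x)$ are $C^{1,2}$ in $(t,x)$, with
\begin{equation}\label{LJ}
\cL\Phi(t_0;t,x)=-h(t-t_0)U(F_2),\qquad\cL J^h=-U(F_2)-J^{h'}.
\end{equation}

Fix $(t,x)$ and $\gamma>0$. Consider the deviation that follows $F$, except that it consumes at rate $C=\gamma$ until the time $\tau$ at which wealth leaves $(x/2,2x)$. The change of drift divided by $\sigma F_1$ is bounded. By Girsanov's theorem, the law of each perturbed wealth process has a square-integrable density with respect to the law of $\bar X$. The Cauchy--Schwarz inequality then gives \eqref{mom} for $(\zeta_\epsilon,c_\epsilon)$. Its payoff $J_\epsilon$ converges absolutely, since the functions $G$ above are locally bounded. By the strong Markov property and It\^o's formula,
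\[
J_\epsilon-J(t,x,F)=\E\int_t^{\tau\wedge(t+\epsilon)}\Big[h(s-t)\big(U(\gamma)-U(F_2)\big)-(\gamma-F_2)\,\Phi_x(t;s,X(s))\Big]ds,
\]
where $F_2=F_2(s,X(s))$. The integrand is bounded and continuous. Dividing by $\epsilon$ and using \eqref{eq}, we get
\[
U(\gamma)-U(F_2(t,x))\le(\gamma-F_2(t,x))\,\partial_xJ^h(t,x)\qquad\text{for all }\gamma>0.
\]
Hence $\partial_xJ^h=U'(F_2)=v_x$. So $J^h-v$ depends on $t$ alone, and therefore so does $\cL(J^h-v)$. By \eqref{lin} and \eqref{LJ}, the latter equals $-J^{h'}-\alpha_1v-\beta_1w$. This gives \eqref{goal}.
\hfill$\square$

\bigskip
\noindent{\bf C\quad The example of Remark \ref{rem:adm}}

\medskip
Take $h(u)=e^{-\delta u}$, $w=0$ and $U=\log$. Let $\psi$ be a smooth nonincreasing function that equals $1$ on $(0,1]$, falls by $2^{-n}$ across $[n,n+8^{-n}]$ for each $n\ge1$, and is constant between these intervals. Choose $\hat U$ so that $\hat U'$ is the inverse of $\hat I(y)=1/y+\psi(y)$. Its conjugate $\hat U^*(y)=\sup_z[\hat U(z)-zy]$ is smooth and is $O(1+|\log y|)$. With $Y(s)=ye^{\delta(s-t)}H(s)$, put
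\[
\tilde v(t,y)=\E\Big[\int_t^Te^{-\delta(s-t)}\tilde U(Y(s))\,ds+e^{-\delta(T-t)}\hat U^*(Y(T))\Big].
\]
In the variable $\log y$ these are Gaussian convolutions of smooth functions of linear growth. So $\tilde v$ is smooth on $[0,T]\times(0,\infty)$ and solves
\[
\tilde v_t+(\delta-r)y\tilde v_y+\tfrac12\theta^2y^2\tilde v_{yy}+\tilde U=\delta\tilde v.
\]
Also $-\tilde v_y=A(t)/y+\E[H(T)\psi(Y(T))]$ with $A(t)>0$. Hence $\tilde v_{yy}>0$, and $-\tilde v_y(t,\cdot)$ has range $(0,\infty)$. It follows that $v(t,x)=\min_y[\tilde v(t,y)+xy]$ is smooth, and that $(v,0)$ solves \eqref{pde1}--\eqref{bc}.

Suppose $F$ were admissible. By \eqref{euler} we would have $\bar X(T)=\hat I(Y(T))$ with $y=v_x(t,x)$. The proportion held in the stock at time $T$ would be
\[
\frac{\mu}{\sigma^2}\,\frac{Y(T)\,|\hat I'(Y(T))|}{\hat I(Y(T))}\ \ge\ \frac{\mu}{2\sigma^2}\,|\psi'(Y(T))|.
\]
By the Cauchy--Schwarz inequality, $\int_n^{n+1}(\psi')^2\ge2^n$. The lognormal density of $Y(T)$ is at least $e^{-K(1+\log^2n)}$ on $[n,n+1]$. So this proportion has infinite second moment, contradicting \eqref{mom}.
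\hfill$\square$

\end{document}
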